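\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hmargin=3cm,vmargin=3.2cm]{geometry}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\En{\mathcal{E}}
\def\PP{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\Tr{\mathsf{Tr}}
\def\one{\mathbf{1}}
\def\Prox{\operatorname{Prox}}
\def\sign{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title[Recycling Samples for Regularized Precision Matrices]{A Sharp Convergence Criterion for Computing Regularized Precision Matrices via Recycled Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Graphical lasso, elastic net, stochastic proximal gradient, heavy ball}

\begin{abstract}
We consider the sample-recycling algorithm of Atchad\'e, Mazumder and Chen for elastic-net regularized precision matrices. It is a proximal gradient method with a constant step-size, in which the matrix inverse is replaced by a running average over all Gaussian samples drawn so far. We ask whether recycling removes the Monte Carlo noise, and find that the answer depends on the penalty. With a ridge term, however small, one sample per iteration gives convergence, with a probability that tends to one as the step-size decreases. For the graphical lasso, under strict complementarity, the algorithm converges with probability zero, for every step-size and every fixed batch size. More precisely, with averaging weights $\zeta_k$ and batch sizes $N_k$, convergence for the graphical lasso is possible if and only if $N_k/\log(\zeta_1+\dots+\zeta_k)\to\infty$. We describe how the failure occurs and compute the exact noise level for slowly growing batches. We also show that adding and subtracting a ridge term restores convergence without changing the problem being solved.
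\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $S$ be a $p\times p$ positive semidefinite matrix, typically a sample covariance matrix. For $\lambda>0$ and $\alpha\in[0,1]$, we study the computation of the unique solution $\hat\theta$ of
\begin{equation}\label{problem}
\operatorname*{minimize}_{\theta\in\M_+}\quad \phi(\theta):=-\log\det\theta+\Tr(\theta S)+\sum_{i,j}\Big(\alpha\lambda|\theta_{ij}|+\frac{1-\alpha}{2}\lambda\theta_{ij}^2\Big),
\end{equation}
where $\M_+$ is the cone of positive definite matrices. The case $\alpha=1$ is the Graphical Lasso \citep{YL,FHT}.

\subsubsection*{Recycling Gaussian samples}
Each proximal gradient step for Problem~\eqref{problem} needs the inverse of the current iterate $\theta_k$. \citet{AMC} proposed to replace it by the empirical covariance $G_{k+1}$ of a batch of draws from $\mathbf N(0,\theta_k^{-1})$. With a constant step-size, their convergence theorem requires batch sizes with $\sum_k1/N_k<\infty$. To keep the batch size fixed, their Algorithm~3 uses the running average
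\[
\Sigma_{k+1}=(1-\zeta_{k+1})\Sigma_k+\zeta_{k+1}G_{k+1},\qquad \sum_k\zeta_k=\infty,\quad\sum_k\zeta_k^2<\infty,
\]
in place of $G_{k+1}$. They proved that if the iterates stay in a compact subset of $\M_+$ and converge, then the limit is $\hat\theta$ \citep[Theorem~9]{AMC}. This statement treats all values of $\alpha$ alike.

\subsubsection*{From the elastic net to the Graphical Lasso}
As long as the iterates stay in such a set, the sampling error in $\Sigma_k$ tends to zero. One therefore expects the noise to disappear from $\theta_k$ too. We ask: \emph{can recycled samples take the place of a growing batch, and if not, how many fresh samples are still needed?}

The answer changes abruptly at $\alpha=1$. For $\alpha<1$, one fresh sample per iteration is enough. For the Graphical Lasso, no fixed number is enough: under strict complementarity, the event in the theorem just quoted has probability zero.

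\subsection{Organization of the paper}
Section~\ref{sec:contri} explains the mechanism and summarizes the results. Section~\ref{sec:crit} states the convergence criterion, and Section~\ref{sec:glasso} examines the Graphical Lasso in detail. Section~\ref{sec:proofs} contains the proofs. Further references and three technical lemmas are in the appendix.

\section{Outline of the paper and our contributions}\label{sec:contri}

\subsubsection*{An effective step-size}
Let $\gamma$ be the step-size, and let $\mu$ be the coefficient of the ridge term inside the proximal map. In the original algorithm $\mu=(1-\alpha)\lambda$. While the sign pattern of the iterates is constant, their non-zero entries obey the heavy ball recursion
\[
\theta_{k+1}-\theta_k=\varrho\,(\theta_k-\theta_{k-1})+(1-\varrho)\,\eta_{k+1}\big(G_{k+1}-\theta_k^{-1}-\nabla\phi(\theta_k)\big),
\]
with momentum $\varrho=(1-\zeta_{k+1})/(1+\gamma\mu)$ and effective step-size
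\begin{equation}\label{eta}
\eta_k:=\frac{\gamma\zeta_k}{\zeta_k+\gamma\mu}.
\end{equation}
If $\mu>0$, then $\eta_k\to0$. If $\mu=0$, then $\eta_k=\gamma$ for all $k$. In that case a longer memory reduces the injected noise and the friction together, and the two effects cancel.

\subsubsection*{A necessary and sufficient condition}
We show that convergence is governed by the condition $\eta_kN_k^{-1}\log(\zeta_1+\dots+\zeta_k)\to0$ (Theorem~\ref{thm:crit}), and we bound the mean square error (Theorem~\ref{thm:rate}). The closest convergence theorem we know for this recursion is that of \citet[Theorem~6]{FOS}. It covers general models, but needs vanishing step-sizes with $\sum_k\gamma_k^2<\infty$, and has no converse. For quadratic objectives and constant parameters, it is known that normalized momentum leaves the stationary variance unchanged to first order \citep{MHB,GLZX}. That calculation suggests our negative result, but does not prove it. Here the friction tends to zero, so nonlinear terms are not negligible, and thresholding dissipates energy. Our proofs use energy inequalities for the nonlinear recursion itself.

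\subsubsection*{How the failure occurs}
For the Graphical Lasso with a fixed batch, a run that stays in a compact subset of $\M_+$ returns arbitrarily close to $\hat\theta$, yet its sign pattern never settles. If some variable has all its sample covariances with the others smaller than $\lambda$ in absolute value, then almost every run leaves every such set, however small the step-size (Theorem~\ref{thm:fail}). For slowly growing batches we compute the exact noise level (Theorem~\ref{thm:noise}).

\subsubsection*{A repair}
The quantity $\mu$ depends on how $\phi$ is split into two parts. Subtracting a ridge term from the smooth part and adding it to the penalty leaves $\hat\theta$ unchanged and makes $\mu$ positive. With a simple restart rule, the resulting algorithm solves the Graphical Lasso almost surely with one sample per iteration (Corollary~\ref{cor:restart}).

Our results concern a fixed dimension $p$. We do not track how the constants in our bounds depend on it.

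\subsection{Notation}
$\M$ is the space of symmetric $p\times p$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. We put $\|\theta\|_1=\sum_{i,j}|\theta_{ij}|$ and $u_\pm=\max(\pm u,0)$. For $0<\ell<\psi<\infty$, $\M_+(\ell,\psi)$ consists of the matrices in $\M$ with spectrum in $[\ell,\psi]$. Problem~\eqref{problem} is called \emph{nondegenerate} if strict complementarity holds:
\[
|(\hat\theta^{-1}-S)_{ij}|<\alpha\lambda\quad\text{whenever }\hat\theta_{ij}=0.
\]
This is the case for Lebesgue-almost every $S$. Indeed, optimality gives $S=\hat\theta^{-1}-(1-\alpha)\lambda\hat\theta-\alpha\lambda Z$ with $Z\in\partial\|\hat\theta\|_1$. Each pair $i\le j$ contributes one free parameter, $\hat\theta_{ij}$ or $Z_{ij}$, except that a degenerate pair contributes none.

\section{A convergence criterion for Problem~\eqref{problem}}\label{sec:crit}

Fix $\rho\ge0$, set $\mu:=(1-\alpha)\lambda+\rho$, and write $\phi=f+g$ with
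\[
f(\theta)=-\log\det\theta+\Tr(\theta S)-\frac\rho2\|\theta\|^2,\qquad g(\theta)=\alpha\lambda\|\theta\|_1+\frac\mu2\|\theta\|^2.
\]
The proximal map $\Prox_\gamma$ of $\gamma g$ applies $u\mapsto\sign(u)(|u|-\gamma\alpha\lambda)_+/(1+\gamma\mu)$ to each entry.

\begin{algorithm}[\textbf{Recycling}]\label{algo}
Fix $\gamma>0$ and $\theta_0,\Sigma_0\in\M_+$. For $k=0,1,\dots$:
\begin{enumerate}
\item Draw $z_1,\dots,z_{N_{k+1}}$ independently from $\mathbf N(0,\theta_k^{-1})$, and set $G_{k+1}=N_{k+1}^{-1}\sum_jz_jz_j'$.
\item Set $\Sigma_{k+1}=(1-\zeta_{k+1})\Sigma_k+\zeta_{k+1}(G_{k+1}+\rho\theta_k)$.
\item Set $\theta_{k+1}=\Prox_\gamma\big(\theta_k-\gamma(S-\Sigma_{k+1})\big)$. Stop if $\theta_{k+1}\notin\M_+$.
\end{enumerate}
\end{algorithm}

With $\rho=0$ and $N_k\equiv N$, this is Algorithm~3 of \citet{AMC} between two restarts. Taking $\rho>0$ gives the repaired version. We assume throughout that $N_k$ is nondecreasing and that
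\begin{equation}\label{weights}
0<\zeta_k\le1,\qquad 0\le\frac1{\zeta_{k+1}}-\frac1{\zeta_k}\le1,\qquad\sum_k\zeta_k^2<\infty.
\end{equation}
This covers $\zeta_k=k^{-a}$ for $1/2<a\le1$. Define
\[
t_k:=\zeta_1+\dots+\zeta_k,\qquad \tau=\tau(\ell,\psi):=\inf\{k\ge0:\theta_k\notin\M_+(\ell,\psi)\},
\]
where $\ell,\psi$ are always such that $\theta_0,\hat\theta\in\M_+(\ell,\psi)$. We call the step-size \emph{admissible} if $\mu>0$ or $\gamma\le\ell^2/4$. Thus every step-size is admissible when $\mu>0$.

\begin{theorem}\label{thm:rate}
If $\gamma$ is admissible, there are constants $c,C,C_\gamma>0$ such that for all $k\geq1$,
\[
\PE\big[\one_{\{\tau>k\}}\|\theta_k-\hat\theta\|^2\big]\le C_\gamma e^{-ct_k}+C\sum_{j=1}^k\zeta_je^{-c(t_k-t_j)}\frac{\eta_j}{N_j}.
\]
The constants $c$ and $C$ are uniform over bounded sets of admissible step-sizes.
\end{theorem}
\begin{proof}See Section~\ref{pf:rate}.\end{proof}

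For $\mu>0$ and $\zeta_k=k^{-a}$ with $a<1$, the bound is $O(k^{-a})$, even with $N_k\equiv1$. Our main result concerns the condition
\begin{equation}\label{crit}
\mu>0\qquad\text{or}\qquad \lim_{k\to\infty}\frac{N_k}{\log t_k}=\infty.
\end{equation}
Since $\zeta_kt_k\le\sum_j\zeta_j^2$, this is equivalent to $\eta_kN_k^{-1}\log t_k\to0$.

\begin{theorem}\label{thm:crit}
\begin{enumerate}
\item[(a)] Suppose that \eqref{crit} holds and $\gamma$ is admissible. Then $\theta_k\to\hat\theta$ almost surely on $\{\tau=\infty\}$. If the problem is nondegenerate, then also $\sign\theta_k=\sign\hat\theta$ for all large $k$, almost surely on that event.
\item[(b)] Suppose that \eqref{crit} holds, and that the compact set $\{\phi\le\phi(\theta_0)+1\}$ lies in the interior of $\M_+(\ell,\psi)$. Then $\PP(\tau=\infty)\to1$ as $\gamma\to0$.
\item[(c)] Suppose that \eqref{crit} fails and the problem is nondegenerate. Then, for all $\gamma,\theta_0,\Sigma_0$, the probability that Algorithm~\ref{algo} runs forever and $\theta_k$ converges is zero.
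\end{enumerate}
\end{theorem}
\begin{proof}See Sections~\ref{pf:suff} and~\ref{pf:nec}.\end{proof}

In \citet{AMC}, a run that leaves $\M_+$ is restarted with the next member of a sequence of step-sizes $\gamma_r\downarrow0$. We take all runs to start from the same $(\theta_0,\Sigma_0)$. In the \emph{safeguarded} version, run $r$ is abandoned as soon as it leaves $\M_+(\ell_r,\psi_r)$, where $\ell_r\downarrow0$ and $\psi_r\uparrow\infty$ are arbitrary.

\begin{corollary}\label{cor:restart}
Let $\mu>0$. Under either rule the number of restarts is almost surely finite. Under the safeguarded rule the last run converges to $\hat\theta$ almost surely.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:crit}(b), for all large $r$, run $r$ is never abandoned with conditional probability at least $1/2$. Under the safeguarded rule the last run stays in a compact subset of $\M_+$, so Theorem~\ref{thm:crit}(a) applies.
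\end{proof}

We add three remarks.

\smallskip
$\bullet$ \emph{Batch size.} For $\mu=0$, condition \eqref{crit} reads $N_k/\log k\to\infty$ when $\zeta_k=k^{-a}$ with $a<1$. It reads $N_k/\log\log k\to\infty$ when $\zeta_k=1/k$.

\smallskip
$\bullet$ \emph{The safeguard.} Without it, we have not excluded a last run that stays in $\M_+$ but leaves every compact subset. By Theorem~\ref{thm:crit}(b), a run does this with probability tending to zero as $\gamma\to0$.

\smallskip
$\bullet$ \emph{Small ridge terms.} By \eqref{eta}, $\eta_k>\gamma/2$ until $\zeta_k$ falls to $\gamma\mu$. With the parameters reported by \citet[Section~7 and Appendix~B]{AMC}, this takes about $630$, $1500$ and $2700$ iterations in the three synthetic examples, which were run for at most $300$. In the microarray example it takes more than $10^{13}$ iterations. So the effective step-size had not been halved in any of those runs of Algorithm~3, although they all had $\alpha<1$.

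\section{Special Case: the Graphical Lasso}\label{sec:glasso}

In this section $\alpha=1$ and $\rho=0$. Call a nonempty set $I\subseteq\{1,\dots,p\}$ \emph{separated} if $|S_{ij}|<\lambda$ for all $i\in I$ and $j\notin I$. The full index set is always separated.

\begin{theorem}\label{thm:fail}
Let $N_k\equiv N$, and let $\gamma>0$ be arbitrary. Almost surely on $\{\tau=\infty\}$:
\begin{enumerate}
\item[(a)] $(\hat\theta,\hat\theta^{-1})$ is a limit point of $(\theta_k,\Sigma_k)$.
\item[(b)] For every separated $I$, the matrix $\theta_k$ eventually vanishes on $I\times I^c$, while its sign pattern on $I\times I$ changes infinitely often.
\item[(c)] If the problem is nondegenerate, then $\limsup_k\|\theta_k-\hat\theta\|\ge\delta_0$, where $\delta_0>0$ depends only on $S$ and $\lambda$.
\end{enumerate}
If some singleton is separated, then $\tau(\ell,\psi)<\infty$ almost surely for all $\ell,\psi$. In that case the safeguarded algorithm restarts infinitely often.
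\end{theorem}
\begin{proof}See Section~\ref{pf:fail}.\end{proof}

The lower bound in (c) does not shrink with the step-size or with a larger batch. Such excursions may be rare, so we also determine the typical error.

\begin{theorem}\label{thm:noise}
Suppose that the problem is nondegenerate, that $1/\zeta_{k+1}-1/\zeta_k\to d$, and that $\sum_k\zeta_k/N_k=\infty$. Put $\hat\Sigma=\hat\theta^{-1}$. Almost surely on $\{\theta_k\to\hat\theta\}$,
\[
\lim_{K\to\infty}\frac{\sum_{k<K}\zeta_{k+1}\{\phi(\theta_k)-\phi(\hat\theta)\}}{\sum_{k<K}\zeta_{k+1}/N_{k+1}}
=\frac{\gamma}{2(2-d)}\sum_{(i,j):\,\hat\theta_{ij}\ne0}\big(\hat\Sigma_{ii}\hat\Sigma_{jj}+\hat\Sigma_{ij}^2\big).
\]
The last sum runs over ordered pairs and includes the diagonal.
\end{theorem}
\begin{proof}See Section~\ref{pf:noise}.\end{proof}

The error is thus inversely proportional to the number of \emph{fresh} samples. All weights $k^{-a}$ with $a<1$ have $d=0$ and give the same constant. The weights $1/k$, which have the longest memory, give twice that constant.

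\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{pf:prelim}
Let $h$ be the $C^2$ function on $\mathbb R$ that equals $-\log$ on $[\ell,\psi]$ and is quadratic on either side. We replace $-\log\det\theta$ by $\Tr\,h(\theta)$ in $f$ and $\phi$. This changes neither values nor gradients on $\M_+(\ell,\psi)$. We have $\psi^{-2}\le h''\le\ell^{-2}$, and the trace of a convex function is convex on $\M$. Hence $\phi$ is now $\psi^{-2}$-strongly convex on $\M$, with minimizer $\hat\theta$, and both $f+\frac\rho2\|\cdot\|^2$ and $\frac1{2\ell^2}\|\cdot\|^2-f$ are convex.

By \eqref{weights}, $t_k\to\infty$, $\zeta_k\le2\zeta_{k+1}$ and $\zeta_k\le C/t_k$. Constants $c,C>0$ may change from line to line. In Sections~\ref{pf:rate} and~\ref{pf:suff} they are uniform over bounded sets of admissible step-sizes.

Let $\F_k$ be generated by the first $k$ batches, and write $\PE_k=\PE[\,\cdot\mid\F_k]$. For $1\le k\le\tau$, set
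\begin{gather*}
x_k=\theta_k-\hat\theta,\qquad\Delta_k=\theta_k-\theta_{k-1},\qquad \xi_k=G_k-\theta_{k-1}^{-1},\qquad D_k=\Sigma_k-S,\\
U_k=D_k-\Delta_k/\gamma,\qquad F_k=\phi(\theta_k)-\phi(\hat\theta),\\
B_k=g(\hat\theta)-g(\theta_k)+\ip{U_k}{x_k},\qquad Q_k=\ip{x_k}{\nabla f(\theta_k)+U_k}.
\end{gather*}
Step 3 of the algorithm says that $U_k\in\partial g(\theta_k)$. In particular $U_k$, and for fixed $\gamma$ also $D_k$, are bounded before time $\tau$. Convexity gives $Q_k\ge F_k+B_k-\frac\rho2\|x_k\|^2$ and
\begin{equation}\label{convex}
Q_k\ge F_k\ge\frac{\|x_k\|^2}{2\psi^2},\qquad\frac\mu2\|x_k\|^2\le B_k\le(1+\rho\psi^2)Q_k.
\end{equation}

\emph{When we analyze the step from $k$ to $k+1$, the symbols $\zeta,\eta,N,\xi$ carry the index $k+1$.} For $k<\tau$,
\begin{equation}\label{rec}
D_{k+1}=(1-\zeta)D_k+\zeta\big(\xi-\nabla f(\theta_k)\big).
\end{equation}
Moreover $\PE_k\xi=0$, and standard Gaussian moment calculations give, for $y\in\M$,
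\begin{equation}\label{moments}
\PE_k\|\xi\|^8\le\frac C{N^4},\qquad\PE_k\ip y\xi^2=\frac2N\Tr(y\theta_k^{-1}y\theta_k^{-1})\ge\frac{2\|y\|^2}{\psi^2N}.
\end{equation}
We shall use an energy and a cross term:
\[
\En_k=F_k+\frac1{2\gamma}\Big(\frac1{\zeta_k}-\frac12\Big)\|\Delta_k\|^2\ \ge\ F_k+\frac{\|\Delta_k\|^2}{4\gamma\zeta_k},\qquad A_k=B_k+\frac1\gamma\ip{x_k}{\Delta_k}.
\]

\begin{lemma}\label{lem:energy}
Let $1\le k<\tau$ and $b=g(\theta_k)-g(\theta_{k+1})+\ip{U_{k+1}}{\Delta_{k+1}}$. Then $b\ge\frac\mu2\|\Delta_{k+1}\|^2$, and
\begin{align}
\En_{k+1}-\En_k&\le-\Big(\frac1{4\gamma}-\frac1{2\ell^2}\Big)\|\Delta_{k+1}\|^2-\frac b\zeta+(1-\zeta)\ip{\Delta_k}\xi+\frac{\gamma\zeta}2\|\xi\|^2,\label{energy}\\
A_{k+1}-A_k&=-\zeta Q_k-\frac\zeta\gamma\ip{x_k}{\Delta_k}+\frac1\gamma\|\Delta_{k+1}\|^2+b+\zeta\ip{x_k}\xi.\label{cross}
\end{align}
\end{lemma}
\begin{proof}
The subgradient inequalities at $\theta_{k+1}$ and at $\theta_k$ give
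$\frac\mu2\|\Delta_{k+1}\|^2\le b\le\ip{U_{k+1}-U_k}{\Delta_{k+1}}$.
With $s=\Delta_{k+1}-(1-\zeta)\Delta_k$, equation \eqref{rec} reads
\[
\frac s{\gamma\zeta}+\frac{1-\zeta}\zeta(U_{k+1}-U_k)+\nabla f(\theta_k)+U_{k+1}=\xi.
\]
Take the inner product with $\Delta_{k+1}$, and use the upper bound on $b$ together with
\begin{align*}
2\ip s{\Delta_{k+1}}&=\|\Delta_{k+1}\|^2-(1-\zeta)^2\|\Delta_k\|^2+\|s\|^2,\\
\ip{\nabla f(\theta_k)+U_{k+1}}{\Delta_{k+1}}&\ge F_{k+1}-F_k+b-\frac{\|\Delta_{k+1}\|^2}{2\ell^2},\\
\ip\xi{\Delta_{k+1}}&\le(1-\zeta)\ip\xi{\Delta_k}+\frac{\|s\|^2}{2\gamma\zeta}+\frac{\gamma\zeta}2\|\xi\|^2.
\end{align*}
This yields \eqref{energy}, because $(1-\zeta)^2/\zeta\le(1-\zeta)/\zeta_k\le1/\zeta_k-1/2$ by \eqref{weights}.

Next, $A_k=\ip{x_k}{D_k}-g(\theta_k)+g(\hat\theta)$, so
\[
A_{k+1}-A_k=\ip{x_k}{D_{k+1}-D_k}+\|\Delta_{k+1}\|^2/\gamma+b.
\]
Substituting \eqref{rec} gives \eqref{cross}.
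\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}
Let $k_\gamma$ be the first $k\ge1$ such that $\zeta_k\le\gamma/(2\psi^2)$ and, if $\gamma>\ell^2/4$, also $2\zeta_k\le\mu\ell^2$. Define
\[
w_k=16(1+\gamma\mu)\eta_k/\gamma,\qquad W_k=A_k+w_k\En_k+\|\Delta_k\|^2/\gamma.
\]
The weights $w_k$ are nonincreasing, and $16\zeta_k\le w_k\le16$.

\begin{lemma}\label{lem:drift}
For $k_\gamma\le k\le\tau$ we have $\|x_k\|^2\le CW_k$. For $k_\gamma\le k<\tau$,
\[
W_{k+1}\le(1-c\zeta)W_k+\ip{y_k}\xi+C\zeta\eta\|\xi\|^2,
\]
where $c\leq1$, $y_k$ is $\F_k$-measurable, and $\|y_k\|^2\le C\zeta\eta W_k$.
\end{lemma}
\begin{proof}
We have $2\gamma(\mu+w_k\psi^{-2})\ge\zeta_k+\gamma\mu$. This is clear if $\gamma\mu\ge\zeta_k$. Otherwise $w_k\ge8$, and it follows from $k\ge k_\gamma$. Hence, by \eqref{convex},
\[
B_k+w_k\En_k\ge\frac{\mu+w_k\psi^{-2}}2\|x_k\|^2+\frac{4\|\Delta_k\|^2}{\gamma(\zeta_k+\gamma\mu)}\ge\frac2\gamma\|x_k\|\,\|\Delta_k\|.
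\]
It follows that
\begin{equation}\label{sandwich}
\frac12(B_k+w_k\En_k)\le W_k\le C\Big(Q_k+\frac{\|\Delta_k\|^2}{\gamma\zeta_k}\Big).
\end{equation}
Either $\mu>0$ or $w_k\equiv16$, so $\|x_k\|^2\le CW_k$.

By admissibility and the choice of $k_\gamma$, the first two terms on the right of \eqref{energy} add up to at most
\[
-\frac{\|\Delta_{k+1}\|^2}{8\gamma}-\frac b{2\zeta}\le-\frac{\|\Delta_{k+1}\|^2}{8\eta}-\frac b{4\zeta}\le-\frac1{w_{k+1}}\Big(\frac2\gamma\|\Delta_{k+1}\|^2+b\Big).
\]
Here we used $1/\eta=1/\gamma+\mu/\zeta$. Also,
\[
\frac\zeta\gamma|\ip{x_k}{\Delta_k}|\le\frac{\|\Delta_k\|^2+\zeta^2\|x_k\|^2}{2\gamma}\le\frac12\Big(\frac{\|\Delta_k\|^2}\gamma+\zeta Q_k\Big).
\]
Add $w_{k+1}$ times \eqref{energy} to \eqref{cross}, and use $w_{k+1}\le w_k$. With $y_k=\zeta x_k+w_{k+1}(1-\zeta)\Delta_k$, we obtain
\[
W_{k+1}\le W_k-\frac12\Big(\zeta Q_k+\frac{\|\Delta_k\|^2}\gamma\Big)+\ip{y_k}\xi+C\zeta\eta\|\xi\|^2.
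\]
The upper bound in \eqref{sandwich} now gives the contraction. The bound on $y_k$ follows from $\zeta\le C\eta$, $\gamma w_{k+1}\le C\eta$ and $w_k\|\Delta_k\|^2\le8\gamma\zeta_kW_k$.
\end{proof}

Take expectations in Lemma~\ref{lem:drift} and iterate. For $k\ge k_\gamma$, on $\{\tau>k_\gamma\}$,
\begin{equation}\label{meanW}
\PE_{k_\gamma}[\one_{\{\tau>k\}}W_k]\le e^{-c(t_k-t_{k_\gamma})}W_{k_\gamma}+C\sum_{j=k_\gamma+1}^k\zeta_je^{-c(t_k-t_j)}\frac{\eta_j}{N_j}.
\end{equation}
On this event $W_{k_\gamma}$ is bounded by a constant depending on $\gamma$. The finitely many indices $k<k_\gamma$ are covered by enlarging $C_\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:crit}(a) and (b)}\label{pf:suff}
We first show that once $W_k$ is small at a late time, it is likely to remain small.

\begin{lemma}\label{lem:trap}
Assume \eqref{crit}, and let $\epsilon>0$. There are $\delta_n\to0$, uniform over bounded sets of admissible step-sizes, such that for $n\ge k_\gamma$, on $\{\tau>n,\ W_n\le\epsilon/2\}$,
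\[
\PP\big(W_k>\epsilon\text{ for some finite }k\in[n,\tau]\ \big|\ \F_n\big)\le\delta_n.
\]
\end{lemma}
\begin{proof}
We may take $n$ large. Set $\beta_k=(2/\epsilon)\log t_k$, so that $\upsilon_k:=\beta_k\eta_k/N_k\to0$. Let $\sigma$ be the first $k\ge n$ with $k=\tau$ or $W_k>\epsilon$. Fix $k$ with $n\le k<\sigma$. By \eqref{moments}, the event $\mathcal G_{k+1}=\{\sqrt N\|\xi\|\le\zeta^{-1/4}\}$ fails with conditional probability at most $C\zeta^2$.

Let $X=\beta_{k+1}(\ip{y_k}\xi+C\zeta\eta\|\xi\|^2)$, with the terms of Lemma~\ref{lem:drift}. Since $\beta_{k+1}W_k\le2\log t_{k+1}$, on $\mathcal G_{k+1}$ we have $|X|\le C\zeta^{1/4}\sqrt{\log t_{k+1}}\le1$. Therefore
\[
\PE_k[e^X\one_{\mathcal G_{k+1}}]\le\PE_k[1+X+X^2]\le1+C\zeta\upsilon_{k+1}(1+\beta_{k+1}W_k).
\]
As $\beta_{k+1}/\beta_k=1+o(\zeta)$, it follows that
\[
\PE_k\big[e^{\beta_{k+1}W_{k+1}}\one_{\mathcal G_{k+1}}\big]\le\exp\big((1-c\zeta/2)\beta_kW_k+\zeta\big)\le e^{\beta_kW_k}+C\zeta.
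\]
For the last step, distinguish whether or not $\beta_kW_k\ge2/c$.

Put $M_k=t_k^{-2}e^{\beta_kW_k}\prod_{j=n+1}^k\one_{\mathcal G_j}$. Then $M_{k\wedge\sigma}+C\sum_{j>k}\zeta_jt_j^{-2}$ is a nonnegative supermartingale, and its value at time $n$ is at most $C/t_n$. If $W_\sigma>\epsilon$ and no $\mathcal G_j$ has failed, then $M_\sigma>1$. The maximal inequality gives the claim, with $\delta_n=C/t_n+C\sum_{j>n}\zeta_j^2$.
\end{proof}

\noindent\textbf{Part (a).} Since $\eta_k/N_k\to0$, \eqref{meanW} gives $\PE[\one_{\{\tau>n\}}W_n]\to0$. Hence
\[
\PP\big(\tau=\infty,\ \limsup_kW_k>\epsilon\big)\le\PP(\tau>n,\ W_n>\epsilon/2)+\delta_n\longrightarrow0.
\]
Thus $x_k\to0$ almost surely on $\{\tau=\infty\}$. The statement about signs is Lemma~\ref{lem:limits}(iii).

\medskip
\noindent\textbf{Part (b).} Let $\gamma\le\ell^2/4$, and let $n$ be the first index with $t_n\ge t_{k_\gamma}+\gamma^{-1/2}$. As $\gamma\to0$, dominated convergence gives
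\[
\gamma t_{k_\gamma}\le\gamma+\sum_k\zeta_k\min(\gamma,2\psi^2\zeta_k)\to0.
\]
So $\gamma t_n\to0$, while $n\to\infty$.

Put $F_0=\phi(\theta_0)-\phi(\hat\theta)$, and let $\sigma$ be the first $k\ge1$ with $\En_k>F_0+1$. The level set $\{\phi\le\phi(\theta_0)+1\}$ of the extended objective is convex, contains $\hat\theta$, and misses the boundary of $\M_+(\ell,\psi)$. Hence $\sigma\le\tau$.

For any $U_0\in\partial g(\theta_0)$, nonexpansiveness of $\Prox_\gamma$ gives $\|\Delta_1\|\le\gamma\|D_1-U_0\|$. As $D_1$ does not depend on $\gamma$, we get $\En_1\to F_0$ in probability. Now sum \eqref{energy} over $1\le k<\sigma\wedge n$, where $\|\Delta_k\|^2\le C\gamma\zeta_k$. The first two terms are nonpositive. The martingale part has variance at most $C\gamma t_n$, and the last part has mean at most $C\gamma t_n$. Therefore $\PP(\sigma\le n)\to0$.

On $\{\sigma>k_\gamma\}$ we have $W_{k_\gamma}\le C$, by \eqref{sandwich}. So \eqref{meanW} gives
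\[
\PE[\one_{\{\sigma>n\}}W_n]\le Ce^{-c/\sqrt\gamma}+C\gamma\to0.
\]
Choose $\epsilon$ so small that $W_k\le\epsilon$ forces $\theta_k\in\M_+(\ell,\psi)$. Lemma~\ref{lem:trap} then shows that $\PP(\tau<\infty)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:crit}(c)}\label{pf:nec}
For the rest of Section~\ref{sec:proofs}, $\mu=0$ and $\gamma>0$ is arbitrary. The key point is that, while the signs do not change, the energy cannot remain in a short interval. We prove this for a diagonal block, for later use.

Fix a nonempty index set $I$. Fix $Z\in\M$ with entries in $\{-1,0,1\}$, supported on $I\times I$, with $Z_{ii}=1$ for $i\in I$. Call the index $k$ \emph{regular} if $\theta_k$ vanishes on $I\times I^c$ and has the signs of $Z$ on $I\times I$. Let $P$ be the coordinate projection onto the support of $Z$. Set
\begin{gather*}
\varphi(\theta)=-\log\det\theta_{II}+\ip{(S+\lambda Z)_{II}}{\theta_{II}},\qquad q_k=P(S-\theta_k^{-1})+\lambda Z,\\
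v_k=P\Delta_k,\qquad J_k=\varphi(\theta_{k-1})+\frac{\|v_k\|^2}{2\gamma\zeta_k(1-\zeta_k)}.
\end{gather*}
We consider only $k$ with $\zeta_k\le1/2$. Suppose that $k<\tau$ and that $k-1,k,k+1$ are regular. Then $PU_k=PU_{k+1}=\lambda Z$ and $q_k=P\nabla\varphi(\theta_k)$. So \eqref{rec} gives
\begin{equation}\label{ball}
v_{k+1}=(1-\zeta)v_k+\gamma\zeta(P\xi-q_k),
\end{equation}
and consequently
\begin{multline}\label{balance}
J_{k+1}-J_k=\big[\varphi(\theta_k)-\varphi(\theta_{k-1})-\ip{q_k}{v_k}\big]+\Big(\frac1\zeta-\frac1{\zeta_k}-1-\frac1{1-\zeta_k}\Big)\frac{\|v_k\|^2}{2\gamma}\\
+\ip{v_k}\xi+\frac{\gamma\zeta}{2(1-\zeta)}\|P\xi-q_k\|^2.
\end{multline}
The square bracket is at least $-\|v_k\|^2/(2\ell^2)$, and the round bracket is at least $-3$. With $C_1=\frac1{2\ell^2}+\frac3{2\gamma}$, we obtain
\begin{equation}\label{heat}
J_{k+1}-J_k\ge X_{k+1}:=\ip{v_k}\xi-C_1\|v_k\|^2+\frac{\gamma\zeta}2\|P\xi-q_k\|^2.
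\end{equation}

\begin{lemma}\label{lem:heat}
Let $C_2=240\psi^2C_1$. Suppose that $N_K\le\Lambda\log t_K$ for infinitely many $K$, and that $C_2\Lambda\omega\le1/2$. Then, for every $u\in\mathbb R$,
\[
\PP\big(\tau=\infty,\text{ and all large $k$ are regular with }J_k\in[u,u+\omega]\big)=0.
\]
\end{lemma}
\begin{proof}
Take a large $K$ with $N_K\le\Lambda\log t_K$, and put $\beta=C_2N_K$. Let $n$ be the first index with $t_n\ge t_K/2$. Let $\sigma$ be the first $k\ge n$ at which one of the following fails: $k<\tau$; both $k-1$ and $k$ are regular; $J_k\in[u,u+\omega]$. Since $n\to\infty$ with $K$, by Fatou's lemma it suffices to show that $\PP(\sigma>K)\to0$ along these $K$.

For $n\le k<\sigma\wedge K$ we have $\|v_k\|^2\le C\zeta_k\le C/t_K$. So $\beta\|v_k\|^2$ is uniformly small. Let $\mathsf e(s)=1+s+s_+^2/2\le e^s$. Apply Lemma~\ref{lem:exp} with $y=\beta v_k$ and $R=\beta(X_{k+1}-\ip{v_k}\xi)$. Here $R_-\le C_1\beta\|v_k\|^2$, and $\PE_k\|P\xi-q_k\|^2\ge2/(\psi^2N)$ by \eqref{moments}. Since $N\le N_K$,
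\[
\PE_k\,\mathsf e(\beta X_{k+1})\ge1+\frac{\beta\gamma\zeta}{\psi^2N}+\beta\|v_k\|^2\Big(\frac\beta{120\psi^2N}-C_1-\frac{C_1^2}2\beta\|v_k\|^2\Big)\ge1+c\zeta.
\]

Work on $\{\sigma>n\}$. Define $Y_k=e^{\beta(J_k-u)}\in[1,e^{\beta\omega}]$ for $n\le k<\sigma$, and $Y_\sigma=Y_{\sigma-1}\mathsf e(\beta X_\sigma)$. By \eqref{heat}, $Y_{k+1}\ge Y_k\,\mathsf e(\beta X_{k+1})$ for all $n\le k<\sigma$. Hence $\PE_kY_{k+1}\ge Y_k+c\zeta$ for $n\le k<\sigma\wedge K$, and summation gives
\[
c(t_K-t_n)\,\PP(\sigma>K)\le\PE[\one_{\{\sigma>n\}}Y_{\sigma\wedge K}].
\]
On the other hand, $\mathsf e(s)\le3+2s^4$, and $\PE_kX_{k+1}^4\le C\zeta_k^2$ for $n\le k<\sigma$. So the right side is at most
\[
e^{\beta\omega}\Big(3+2\beta^4\,\PE\sum_{n\le k<\sigma\wedge K}X_{k+1}^4\Big)\le Ct_K^{1/2}(\log t_K)^4.
\]
As $t_K-t_n\ge t_K/2-1$, the lemma follows.
\end{proof}

If \eqref{crit} fails, then $\mu=0$ and some finite $\Lambda>0$ is as in Lemma~\ref{lem:heat}. Take $I=\{1,\dots,p\}$ and $Z=\sign\hat\theta$. Consider the event that the algorithm runs forever and converges. By Lemma~\ref{lem:limits}, almost surely on this event the limit is $\hat\theta$, we have $\tau(\ell,\psi)=\infty$ for some rational $\ell,\psi$, and all large $k$ are regular. By Lemma~\ref{lem:speed}, $J_k\to\varphi(\hat\theta)$. Applying Lemma~\ref{lem:heat} to a short interval centered at $\varphi(\hat\theta)$ shows that the event is null. \qed

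\subsection{Proof of Theorem~\ref{thm:fail}}\label{pf:fail}
\textbf{Part (a).} Let $\hat\Sigma=\hat\theta^{-1}$, $\Gamma_k=\|\Sigma_k-\hat\Sigma\|^2$ and $\kappa=\ell^4/(4\psi^2)$. Fix $\delta,L>0$ and a large $n$. Let $\sigma$ be the first $k\ge n$ at which one of
\[
k<\tau,\qquad\|\Delta_k\|^2\le L\zeta_k,\qquad Q_k/2+\kappa\Gamma_k\ge\delta
\]
fails. By Lemma~\ref{lem:speed} and \eqref{convex}, it suffices to show that $\sigma<\infty$ almost surely whenever $n\ge n_0(\delta,L)$.

Let $n\le k<\sigma$. Put $m_k=(1-\zeta)(\Sigma_k-\hat\Sigma)+\zeta(\theta_k^{-1}-\hat\Sigma)$, which is bounded. Since $\kappa\|\theta_k^{-1}-\hat\Sigma\|^2\le\kappa\ell^{-4}\|x_k\|^2\le Q_k/2$,
\begin{equation}\label{Gamma}
\kappa(\Gamma_{k+1}-\Gamma_k)\le-\zeta\kappa\Gamma_k+\zeta Q_k/2+2\kappa\zeta\ip{m_k}\xi+\kappa\zeta^2\|\xi\|^2.
\end{equation}
Using \eqref{moments}, choose a constant $w$ such that $w\delta\ge2+\frac\gamma2\PE_k\|\xi\|^2$ whenever $k<\tau$. Set
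\[
V_k=\En_k+w(A_k+\kappa\Gamma_k).
\]
If $n$ is large, then $w|\ip{x_k}{\Delta_k}|/\gamma\le\En_k$ for $n\le k\le\tau$, so $V_k\ge0$ there. Also $V_k\le C$ for $n\le k<\sigma$.

Combine \eqref{energy}, \eqref{cross} and \eqref{Gamma}. The terms in $b$ can be dropped, since $w\le1/\zeta$. Nonexpansiveness gives $\|\Delta_{k+1}\|\le\|\Delta_k\|+C\zeta(1+\|\xi\|)$. Hence, for a constant $C_3$ and an $\F_k$-measurable $y_k=\Delta_k+O(\zeta)$,
\begin{gather*}
V_{k+1}-V_k\le\ip{y_k}\xi+R,\\
R=-w\delta\zeta+C_3\|\Delta_k\|^2+\frac{\gamma\zeta}2\|\xi\|^2+C_3\zeta^2(1+\|\xi\|^2).
\end{gather*}
Here $\PE_kR\le-2\zeta+C_3\|\Delta_k\|^2+O(\zeta^2)$, $\PE_kR^2=O(\zeta^2)$ and $\|y_k\|^2=\|\Delta_k\|^2+O(\zeta^{3/2})$. Take $\beta=120\psi^2NC_3$, and apply Lemma~\ref{lem:exp} to $-\beta y_k$ and $-\beta R$. The terms in $\|\Delta_k\|^2$ cancel, leaving
\[
\PE_ke^{-\beta(V_{k+1}-V_k)}\ge1+2\beta\zeta-O(\zeta^{3/2})\ge1+\beta\zeta.
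\]
Thus $e^{-\beta V_k}$ is bounded by one, and increases in conditional mean by at least $c\zeta_{k+1}$ at each step before $\sigma$. As $t_k\to\infty$, $\sigma$ is almost surely finite.

\medskip
\noindent\textbf{Part (b).} Choose $\delta>0$ with $|S_{ij}|\le\lambda-3\delta$ on $I\times I^c$. Both $\hat\theta$ and $\hat\Sigma$ vanish there, since solving the two diagonal blocks separately satisfies the optimality conditions \citep{MH}. Let $\Xi_k$ be as in Lemma~\ref{lem:limits}, and put $\bar\Sigma_k=\Sigma_k-\Xi_k$. Then $\bar\Sigma_{k+1}=(1-\zeta)\bar\Sigma_k+\zeta\theta_k^{-1}$.

By part (a) and Lemma~\ref{lem:limits}(i), almost surely on $\{\tau=\infty\}$ there is a $k$ such that $\|\Xi_m\|\le\delta$ for all $m\ge k$, and
\begin{equation}\label{decouple}
|(\theta_k)_{ij}|\le\gamma\delta,\qquad|(\theta_k^{-1})_{ij}|\le\delta,\qquad|(\bar\Sigma_k)_{ij}|\le\delta\qquad\text{on }I\times I^c.
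\end{equation}
On these entries, it follows that $|(\bar\Sigma_{k+1})_{ij}|\le\delta$ and $|(\theta_k+\gamma D_{k+1})_{ij}|\le\gamma\lambda$. So $\theta_{k+1}$ and its inverse vanish on $I\times I^c$, and \eqref{decouple} holds at $k+1$. By induction the two blocks remain decoupled.

If the signs on $I\times I$ eventually equal some $Z$, then all large $k$ are regular. By Lemma~\ref{lem:speed}, $J_k$ then eventually lies in $[-m,m]$ for some integer $m$. Since $N_k$ is constant, Lemma~\ref{lem:heat} applies with arbitrarily small $\Lambda$, hence to intervals of any length. So this event is null.

\medskip
\noindent\textbf{Remaining claims.} Part (c) follows from (b) with $I=\{1,\dots,p\}$ and Lemma~\ref{lem:limits}(iii). If $I$ is a singleton, the only sign on $I\times I$ is always positive. Then (b) forces $\PP(\tau=\infty)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}\label{pf:noise}
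We may work on $\{\tau=\infty,\ \theta_k\to\hat\theta\}$. Use the notation of Section~\ref{pf:nec} with $I=\{1,\dots,p\}$ and $Z=\sign\hat\theta$. All large $k$ are regular. Let $\mathcal H$ be the positive definite operator $y\mapsto P(\hat\Sigma y\hat\Sigma)$ on the range of $P$, and let $\operatorname{tr}\mathcal H$ be its trace. Then
\[
q_k=\mathcal Hx_k+o(\|x_k\|),\qquad F_k=\big(\tfrac12+o(1)\big)\ip{x_k}{\mathcal Hx_k},\qquad\PE_k\|P\xi\|^2=\frac{2\operatorname{tr}\mathcal H+o(1)}N.
\]
All sums below run over $1\le k<K$. Put $\mathsf V=\sum\|v_k\|^2$, $\mathsf F=\sum\zeta_{k+1}F_k$ and $\mathsf T=\sum\zeta_{k+1}/N_{k+1}\to\infty$. Write $\approx$ for equality up to $o(\mathsf V+\mathsf F+\mathsf T)$ as $K\to\infty$.

By the strong law for square integrable martingales, $\sum\ip{v_k}{\xi_{k+1}}=O(1)+o(\mathsf V)$. Every other martingale below has conditional variances $O(\zeta_k^2)$, and therefore converges.

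Let $\mathcal L$ be the identity or $\mathcal H$. By \eqref{ball}, for large $k$,
\[
\ip{\mathcal Lx_k}{v_{k+1}}-\ip{\mathcal Lx_{k-1}}{v_k}=\ip{\mathcal Lv_k}{v_k}-\zeta\ip{\mathcal Lx_k}{v_k}+\gamma\zeta\ip{\mathcal Lx_k}{\xi-q_k}.
\]
The left side has bounded partial sums, and $\zeta\|x_k\|\|v_k\|\le\sqrt\zeta\,(\zeta\|x_k\|^2+\|v_k\|^2)$. The two choices of $\mathcal L$ therefore give
\begin{equation}\label{virial}
\mathsf V\approx2\gamma\mathsf F,\qquad\sum\ip{\mathcal Hv_k}{v_k}\approx\gamma\sum\zeta_{k+1}\|q_k\|^2.
\end{equation}
Next sum \eqref{balance}. Its square bracket equals $-\frac12\ip{\mathcal Hv_k}{v_k}+o(\|v_k\|^2)$, and its round bracket tends to $d-2$. Since $J_k$ is bounded by Lemma~\ref{lem:speed},
\[
0\approx-\frac12\sum\ip{\mathcal Hv_k}{v_k}-\frac{2-d}{2\gamma}\mathsf V+\frac\gamma2\sum\zeta_{k+1}\|q_k\|^2+\gamma\,\mathsf T\operatorname{tr}\mathcal H.
\]
By \eqref{virial}, this says $(2-d)\mathsf F\approx\gamma\,\mathsf T\operatorname{tr}\mathcal H$. In particular $\mathsf V$ and $\mathsf F$ are $O(\mathsf T)$, and $\mathsf F/\mathsf T\to\gamma\operatorname{tr}\mathcal H/(2-d)$. In the standard orthonormal basis of $\M$, each diagonal position contributes $\hat\Sigma_{ii}^2$ to $\operatorname{tr}\mathcal H$. Each pair $i<j$ in the support contributes $\hat\Sigma_{ii}\hat\Sigma_{jj}+\hat\Sigma_{ij}^2$. This gives the stated constant. \qed

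\appendix

\section{Related Work and Algorithms}

Proximal gradient methods with Monte Carlo gradients are analyzed in general by \citet{AFM}. \citet{FOS} add gradient averaging. For $\zeta_k=k^{-a}$ with $a<1$ and a fixed batch, their conditions are met by step-sizes $k^{-b}$ with $(1+a)/2<b\le1$. The iterate then moves more slowly than the average, which is the opposite of the regime studied here.

For smooth problems, \citet{GPS} and \citet{GLZX} prove convergence of heavy ball methods with momentum tending to one, again with vanishing step-sizes. Lyapunov functions made of an energy and a cross term are standard in that literature. The term $b/\zeta$ in \eqref{energy} is a discrete, nonsmooth form of the Hessian-driven damping of \citet{AABR}, with only the penalty contributing. The identities behind Theorem~\ref{thm:noise} are non-stationary versions of the fluctuation-dissipation relations of \citet{Yai}. The logarithm in \eqref{crit} has the same origin as in simulated annealing \citep{Haj}.

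When $\mu>0$, Step 3 of Algorithm~\ref{algo} is a contraction in $\theta$. Convergence of bounded runs is then what two-time-scale theory \citep{Bor} would predict. For $\rho=0$, $\alpha<1$ and $\zeta_k=1/k$, the limit $\gamma\to\infty$ of the algorithm is regularized dual averaging \citep{Xiao}. Dual averaging \citep{DR} and the normal map method \citep{QJM} are known to converge and to identify active sets with a fixed batch, under smoothness and variance assumptions. We therefore do not claim the first fixed-batch method with these properties. The role of $\rho$ is to isolate what the recycling algorithm lacks at $\alpha=1$.

\section{Some Technical Lemmas and Proofs}

We use the notation of Section~\ref{pf:prelim}. A \emph{running average} of a sequence $(a_k)$ is a solution of $\bar a_k=(1-\zeta_k)\bar a_{k-1}+\zeta_ka_k$. Since $t_k\to\infty$, for real sequences $\liminf a_k\le\liminf\bar a_k\le\limsup\bar a_k\le\limsup a_k$. By Kronecker's lemma, $\bar a_k\to0$ if $\sum_k\zeta_ka_k$ converges. This series converges almost surely when the $a_k$ are martingale differences with bounded variances.

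\begin{lemma}\label{lem:limits}
The following hold almost surely.
\begin{enumerate}
\item[(i)] On $\{\tau=\infty\}$, the running average $\Xi_k$ of $(\xi_k)$, with $\Xi_0=0$, tends to zero.
\item[(ii)] If the algorithm runs forever and $\theta_k$ converges, then the limit is $\hat\theta$.
\item[(iii)] If the problem is nondegenerate, then on $\{\tau=\infty,\ \limsup_k\|x_k\|<\delta_0\}$ we have $\sign\theta_k=\sign\hat\theta$ for all large $k$. Here $\delta_0>0$ depends only on $S,\lambda,\alpha,\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply the remark above to $\xi_k\one_{\{\tau\ge k\}}$.

Part (ii) slightly extends \citet[Theorem~9]{AMC}. Let $\theta_k\to\theta_\infty$. Then $D_k=\Delta_k/\gamma+U_k$ is bounded. Let $u_k$ be an $\F_k$-measurable unit eigenvector for $\lambda_{\min}(\theta_k)$, and put $a_{k+1}=\lambda_{\min}(\theta_k)\,u_k'G_{k+1}u_k$. This variable has conditional mean one and conditional variance at most two, so its running average tends to one. Since $\Tr\,G_{k+1}\ge a_{k+1}/\lambda_{\min}(\theta_k)$, a singular limit would force $\Tr\,\Sigma_k\to\infty$. Hence $\theta_\infty\in\M_+$, and $\tau(\ell,\psi)=\infty$ for some rational $\ell,\psi$. By (i) and \eqref{rec}, $U_k\to-\nabla f(\theta_\infty)$. The graph of $\partial g$ is closed, so $0\in\partial\phi(\theta_\infty)$.

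For (iii), choose $\delta_0,\delta>0$ with the following property. Every $\theta$ with $\|\theta-\hat\theta\|\le\delta_0$ is positive definite, has the signs of $\hat\theta$ on the support of $\hat\theta$, and satisfies $|(\theta^{-1}+\rho\theta-S)_{ij}|\le\alpha\lambda-2\delta$ off that support. By (i) and \eqref{rec}, off the support we eventually have $|(D_{k+1})_{ij}|\le\alpha\lambda-\delta$. Then $|(\theta_{k+1})_{ij}|\le(|(\theta_k)_{ij}|-\gamma\delta)_+$, so these entries reach zero and stay there.
\end{proof}

\begin{lemma}\label{lem:speed}
Let $\mu=0$. Almost surely on $\{\tau=\infty\}$ we have $\|\Delta_k\|^2=O(\zeta_k)$. If moreover $\theta_k$ converges, then $\|\Delta_k\|^2=o(\zeta_k)$.
\end{lemma}
\begin{proof}
Soft thresholding is nondecreasing and $1$-Lipschitz. Hence, entry by entry,
\[
(\Delta_{j+1})_\pm\le(\Delta_j)_\pm+\gamma|D_{j+1}-D_j|.
\]
Fix a rational $\delta>0$. Let $n=\lceil\delta\zeta_k^{-1/2}\rceil=O(\sqrt k)$ and $r_k=\gamma\sum_{k-n<j\le k}\|D_j-D_{j-1}\|$. Suppose an entry of $\Delta_k$ has absolute value $s>r_k$. Then, for $k-n<j\le k$, that entry of $\Delta_j$ has the same sign and absolute value at least $s-r_k$. Summing over $j$ shows that every entry of $\Delta_k$ is bounded in absolute value by
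\[
r_k+\|\theta_k-\theta_{k-n}\|/n.
\]

For large $k$ and $j$ in this window, \eqref{weights} gives $\zeta_j\le2\zeta_k$. So $\|D_j-D_{j-1}\|\le C\zeta_k(1+\|\xi_j\|)$, by \eqref{rec}. By \eqref{moments} and Burkholder's inequality with exponent eight,
\[
\PP\Big(\sum_{k-n<j\le k}\one_{\{\tau\ge j\}}\big(\|\xi_j\|-\PE_{j-1}\|\xi_j\|\big)>n\Big)\le Cn^{-4}\le C\delta^{-4}\zeta_k^2.
\]
This is summable in $k$. Thus, almost surely on $\{\tau=\infty\}$, eventually $r_k\le Cn\zeta_k$, and
\[
\limsup_k\frac{\|\Delta_k\|}{\sqrt{\zeta_k}}\le C\delta+\frac C\delta\limsup_k\|\theta_k-\theta_{k-n}\|.
\]
Take $\delta=1$ for the first claim, and let $\delta\to0$ for the second.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\mathsf e(s)=1+s+s_+^2/2$. Let $y\in\M$ be $\F_k$-measurable, and let $R$ be a random variable with $\PE_kR^2<\infty$. On $\{\tau>k\}$,
\[
\PE_k\,\mathsf e\big(\ip y{\xi_{k+1}}+R\big)\ge1+\PE_kR-\frac12\PE_kR_-^2+\frac{\|y\|^2}{120\psi^2N_{k+1}}.
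\]
\end{lemma}
\begin{proof}
Given $\F_k$, the variable $X=\ip y{\xi_{k+1}}$ has the form $\sum_ia_i(\varepsilon_i^2-1)$, with independent standard normal $\varepsilon_i$. Its variance is $s^2=2\sum_ia_i^2$, and $\PE_kX^4=3s^4+48\sum_ia_i^4\le15s^4$. H\"older's inequality gives $\PE_k|X|\ge s/\sqrt{15}$. As $X$ is centered,
\[
\PE_kX_+^2\ge(\PE_k|X|/2)^2\ge s^2/60.
\]
Finally, $X_+\le(X+R)_++R_-$, so $(X+R)_+^2\ge X_+^2/2-R_-^2$. The claim follows from \eqref{moments}.
\end{proof}

\end{document}
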